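# Randomized Majorize–Minimize Sampling within a Logarithmic Factor of the Langevin Diffusion

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider densities whose energy is a least-squares term plus $S$ potentials. Each potential acts on a bounded number of linear forms, has curvature bounded below, and admits quadratic tangent majorants whose curvature is bounded and dominates its negative curvature. We prove that the factor defined by any such potential is an exact Gaussian mixture. Outside an event of probability $\eta$, the mean precision of the mixture is $O(\log(1/\eta))$ times the curvature of the majorant. This gives a rejection-free sampler whose iteration is a Majorize–Minimize (MM) step with random coefficients. If the Langevin diffusion preconditioned by the position-dependent MM matrix has spectral gap at least $\alpha\le1$, the sampler has gap at least $c\alpha/\log(2S)$, in any dimension and for any linear operators. Under a log-Sobolev inequality in the constant MM metric, relative entropy contracts with the same loss, which covers cold starts. In particular, gradient fields with uniformly convex and smooth potentials can be sampled on any graph in nearly linear time. On a denoising problem in dimension $n$ where the new sampler has gap $\Omega(1/\log n)$, the MM adapted Metropolis–Hastings algorithm has gap $O(1/n)$.**

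***Index Terms*—MCMC methods, Majorization-Minimization, Gaussian mixtures, Langevin diffusion, mixing time**

## I. Introduction

Many inverse problems lead to a posterior density $\pi\propto e^{-J}$ on $\mathbb R^n$ with

$$J(x)=\tfrac12\|Hx-z\|^2+\sum_{s=1}^S\psi_s(V_sx).\tag{1}$$

Here $z$ is the data, $H$ is the acquisition operator, and each $V_s$ extracts a few coefficients, such as a discrete gradient at one pixel. The potentials $\psi_s$ describe the prior and any separable non-Gaussian noise.

The Majorize–Minimize (MM) algorithm minimizes $J$ by repeatedly replacing each $\psi_s$ with a tangent quadratic upper bound. An iteration is a weighted least-squares problem. The local rate depends on how tight the bounds are, with no explicit dependence on $n$.

Marnissi, Chouzenoux, Benazza-Benyahia and Pesquet [1] brought this principle to sampling. Their 3MH algorithm preconditions a Langevin proposal with the MM curvature matrix and then applies a Metropolis test. They proved geometric ergodicity for a truncated drift and super-exponential targets, and asked for explicit rates in terms of the majorant. The underlying question is whether a sampler can inherit the insensitivity of MM to the dimension.

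We show that 3MH does not, but that a randomized MM step does, up to a logarithm. Our results hold under Assumption II.1 below, with constants depending only on the maximal number of rows of the $V_s$.

1. Tangent majorants can be replaced by an exact Gaussian mixture, at a logarithmic cost in curvature outside a rare event (Theorem III.1).
2. The resulting sampler loses at most a factor $O(\log 2S)$ with respect to a Poincaré inequality in the position-dependent MM metric (Theorem IV.1). For $C^2$ convex energies, its spectral gap is thus at least the worst-case local rate of MM divided by $O(\log 2S)$.
3. Under a log-Sobolev inequality in the constant MM metric, the same holds for relative entropy (Theorem IV.2). The number of iterations from a cold start is then polylogarithmic in the problem size, for a fixed log-Sobolev constant.

Section II gives the model and discusses earlier work. Section III constructs the sampler, and Section IV proves its rates. Section V treats two applications and the comparison with 3MH. The longer proofs are in the appendices.

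## II. Problem statement and related work

### A. Model and MM metrics

Let $V_s\in\mathbb R^{d_s\times n}$ with $d_s\le d$. The matrix $H$ may be zero. Throughout, $c$, $C$ and the constants hidden in $\lesssim$ are positive and depend only on $d$. We write $\|v\|_Q^2=v^\top Qv$ and

$$D_\psi(t',t)=\psi(t')-\psi(t)-\nabla\psi(t)^\top(t'-t).$$

**Assumption II.1.**

(i) *$e^{-J}$ is integrable and $\operatorname{Ker}H\cap\bigcap_s\operatorname{Ker}V_s=\{0\}$.*

(ii) *Each $\psi_s$ is differentiable and not affine. There exist $m_s\ge0$ and a positive bounded Borel function $\omega_s\ge m_s$ such that, for all $t,t'$,*

$$-\frac{m_s}2\|t'-t\|^2\le D_{\psi_s}(t',t)\le\frac{\omega_s(t)}2\|t'-t\|^2.\tag{2}$$

The right inequality is the tangent majorant property. The left one holds with $m_s=0$ for every convex potential. Together they imply that $\nabla\psi_s$ is Lipschitz. No continuity of $\omega_s$ is required.

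The half-quadratic potentials of [1, Assumption III.1] have the form $\psi_s(t)=\phi_s(\|t-c_s\|)$. They satisfy the right inequality with $\omega_s(t)=\phi_s'(u)/u$, where $u=\|t-c_s\|$. If such a potential is nonconvex with curvature at least $-m_s$, we replace $\omega_s$ by $\max(\omega_s,m_s)$; see also Remark IV.1.

With $\bar\omega_s=\sup\omega_s$, the position-dependent and constant MM matrices are

$$Q_1(x)=H^\top H+\sum_s\omega_s(V_sx)V_s^\top V_s,\qquad Q_2=H^\top H+\sum_s\bar\omega_sV_s^\top V_s.\tag{3}$$

Both are positive definite.

### B. Envelopes and mixtures

Half-quadratic methods write $e^{-\psi}$ as a supremum of Gaussian functions [2]. Exact Gibbs sampling needs an integral of Gaussian functions. Centered scale mixtures exist only under a complete monotonicity condition [3], which already excludes the Huber potential. A mixture yields a majorant through the EM inequality, and the links between the two representations are studied in [4], [5].

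The closest algorithm to ours is the Gaussian latent machine of Kuric et al. [6]. It is the two-block Gibbs sampler for factors that are given as, or approximated by, Gaussian mixtures. Algorithm 1 below has this form. What is new is the construction of an exact mixture for every potential satisfying (2), with a precision small enough to give the rates above.

### C. Dependence on the dimension

In the worst case, the Metropolis adjusted Langevin algorithm needs about $\sqrt n$ iterations on well-conditioned targets, even from a warm start [7]. The proximal sampler has dimension-free rates [8], but each of its steps is a non-Gaussian sampling problem in $\mathbb R^n$.

Recent work obtains $O(n^\nu)$ gradient queries for every fixed $\nu>0$, first for well-conditioned targets [9] and then under functional inequalities [10]. These results do not need the structure (1), but they use a constant metric and a global smoothness bound. Polylogarithmic iteration counts are known for certain incoherent generalized linear models [11]. Coordinate Gibbs sampling contracts entropy at a dimension-free rate per sweep [12], but pays for any ill-conditioning that diagonal scaling cannot remove.

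Closest in spirit is the work of Gu, Shi, Tian and Yang [13]. They sample a polytope in a number of iterations that nearly matches the Poincaré constant bound for its logarithmic barrier. Their method uses the fact that this barrier is a log-Laplace transform. Theorem IV.1 gives a result of this type for MM metrics, with no such algebraic property.

## III. Proposed algorithm

### A. From tangent majorants to exact mixtures

We first consider a single potential and omit the index $s$.

**Theorem III.1.** *Let $\psi$ satisfy Assumption II.1(ii). There exist a measure $\nu$ on a space $\Theta$, and quadratic functions $q_\theta$ with Hessians $w_\theta I$, $w_\theta>0$, such that*

$$e^{-\psi(t)}=\int_\Theta e^{-q_\theta(t)}\,\nu(d\theta)\qquad\text{for every }t.\tag{4}$$

*Let $K(t,d\theta)=e^{\psi(t)-q_\theta(t)}\nu(d\theta)$. For each $\eta\in(0,\frac12]$ there is a set $\Theta_\eta$, on which $w_\theta$ is bounded, such that for every $t$,*

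$$K(t,\Theta_\eta)\ge1-\eta,\tag{5}$$

$$\int_{\Theta_\eta}\Big(w_\theta+\|\nabla q_\theta(t)-\nabla\psi(t)\|^2\Big)K(t,d\theta)\le C\,\omega(t)\log\frac1\eta .\tag{6}$$

*Proof.* The construction is given in Section III-C and verified in Appendix B. □

This is an approximate converse of the EM inequality. For any representation (4) with finite first moments, Jensen's inequality gives

$$\psi(t')\le\psi(t)+\int\big(q_\theta(t')-q_\theta(t)\big)K(t,d\theta).$$

Hence the mean precision of a mixture is always the curvature of some tangent majorant.

### B. Sampling algorithm

Apply Theorem III.1 to each $\psi_s$, obtaining measures $\nu_s$ and kernels $K_s$.

> **Algorithm 1. Randomized MM sampler: one iteration from $x$**
>
> 1. Draw $\theta_s\sim K_s(V_sx,\cdot)$ independently for $s=1,\dots,S$.
> 2. Form
> $$Q_\theta=H^\top H+\sum_sw_{\theta_s}V_s^\top V_s,\qquad G_\theta=H^\top(Hx-z)+\sum_sV_s^\top\nabla q_{\theta_s}(V_sx).$$
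> 3. Move to $x'\sim\mathcal N\big(x-Q_\theta^{-1}G_\theta,\;Q_\theta^{-1}\big)$.

Write $\mathsf K(x,\cdot)=\bigotimes_sK_s(V_sx,\cdot)$. By (4), the joint law $\pi(dx)\mathsf K(x,d\theta)$ is proportional to

$$\exp\Big(-\tfrac12\|Hx-z\|^2-\sum_sq_{\theta_s}(V_sx)\Big)\,dx\prod_s\nu_s(d\theta_s).$$

Step 3 therefore draws from the conditional law of $x$ given $\theta$. The transition kernel $\mathsf T$ is $\pi$-reversible and satisfies

$$\langle f,\mathsf Tf\rangle_\pi=\mathbb E\big[\mathbb E(f(x)\mid\theta)^2\big]\ge0.\tag{7}$$

There is no stepsize and no acceptance test. The only high-dimensional operation is a Gaussian draw whose precision has the same structure as $Q_1(x)$, as in 3MH.

### C. Construction of the mixture

We localize $e^{-\psi}$ around a random anchor. Each localized piece turns out to be superharmonic for a harmonic oscillator, whose Green function is a Gaussian mixture by Mehler's formula. The classical Riesz representation of superharmonic functions, proved directly in Appendix B, then gives (4). We write the construction for $\psi:\mathbb R^d\to\mathbb R$.

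**Lemma III.1.** *There is a smooth positive function $\sigma$ such that, for all $t,y$,*

$$m\lesssim\sigma^2\lesssim\omega,\qquad\|\nabla\sigma\|\lesssim\sigma^2,\qquad\|\nabla^2\sigma\|\lesssim\sigma^3,\tag{8}$$

$$\sigma(t)+\|\nabla\psi(t)-\nabla\psi(y)\|\lesssim\sigma(y)\big(1+\sigma(y)\|t-y\|\big).\tag{9}$$

*If $\omega\equiv L$, one may take $\sigma=\sqrt L$.*

*Proof.* See Appendix A. □

*Anchor.* Given $t$, the anchor $y$ has the Student density

$$a(t,y)=c_d\,\sigma(t)^d\big(1+\sigma(t)^2\|t-y\|^2\big)^{-(d+11)/2}.$$

For fixed $y$, use the coordinate $r=\sigma(y)(t-y)$ and define

$$U_y(r)=D_\psi(t,y)-\log a(t,y),\qquad g_y=e^{-U_y}.$$

Appendix B shows that, for some $C_0\ge1$ depending only on $d$,

$$\|\nabla U_y(r)\|\le C_0(1+\|r\|),\qquad\Delta U_y(r)\ge-C_0(1+\|r\|^2)\quad\text{a.e.}\tag{10}$$

*Oscillator.* Let $b=12C_0+4$ and $\mathcal H=\frac12\big(-\Delta+b^2(1+\|r\|^2)\big)$. Then $\mathcal Hg_y=k_yg_y$, where, by (10),

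$$k_y(r)=\tfrac12\Big(b^2(1+\|r\|^2)+\Delta U_y(r)-\|\nabla U_y(r)\|^2\Big)\ge0.\tag{11}$$

Mehler's formula gives the symmetric kernel of $e^{-h\mathcal H}$ as

$$M_h(r,r')=Z_h(r)\;\mathsf n\Big(r';\frac r{\cosh bh},\frac{\tanh bh}bI\Big),\qquad Z_h(r)=\frac{e^{-b^2h/2-b\tanh(bh)\|r\|^2/2}}{(\cosh bh)^{d/2}},\tag{12}$$

where $\mathsf n(\cdot;\mu,\Sigma)$ is the Gaussian density. As a function of $r$, $-\log M_h(r,r')$ is quadratic with Hessian $b\coth(bh)I$.

*Mixture.* For $\theta=(y,h,r')\in\mathbb R^d\times(0,\infty)\times\mathbb R^d$, set

$$q_\theta(t)=\psi(y)+\nabla\psi(y)^\top(t-y)-\log M_h\big(\sigma(y)(t-y),r'\big),$$

$$\nu(d\theta)=k_y(r')g_y(r')\,dy\,dh\,dr',\qquad w_\theta=\sigma(y)^2\,b\coth(bh).\tag{13}$$

Thus Step 1 of Algorithm 1 consists of independent draws in dimension at most $2d+1$.

**Lemma III.2.** *If $\omega\equiv L$ and $\sigma=\sqrt L$, then $K(t,\cdot)$ can be sampled exactly with $O(1)$ expected operations and evaluations of $\psi,\nabla\psi,\Delta\psi$, uniformly in $t$.*

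*Proof.* See Appendix C. □

## IV. Convergence analysis

We compare Algorithm 1 with two diffusions.

**Assumption IV.1.** *For some $\alpha\in(0,1]$ and all bounded smooth $f$,*

$$\alpha\operatorname{Var}_\pi f\le\int\nabla f^\top Q_1(x)^{-1}\nabla f\,d\pi.$$

The right side is the Dirichlet form of the $\pi$-reversible Langevin diffusion preconditioned by $Q_1$. The assumption says that this diffusion has spectral gap at least $\alpha$.

**Assumption IV.2.** *For some $\alpha\in(0,1]$ and all smooth $f$,*

$$\alpha\operatorname{Ent}_\pi(f^2)\le2\int\nabla f^\top Q_2^{-1}\nabla f\,d\pi.$$

Neither assumption requires convexity. The next proposition shows that half of the kernel $\mathsf K$ varies slowly in the MM metric.

**Proposition IV.1.** *Under Assumption II.1, there exist a Markov kernel $\widetilde{\mathsf K}$ and $\Lambda\in[1,C\log(2S)]$ such that:*

(i) *$\mathsf K=\frac12\widetilde{\mathsf K}+\frac12\mathsf K'$ for some Markov kernel $\mathsf K'$;*

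(ii) *for bounded measurable $\varphi$, the function $u=\widetilde{\mathsf K}\varphi$ is smooth and*
$$\nabla u(x)^\top Q_1(x)^{-1}\nabla u(x)\le\Lambda\operatorname{Var}_{\widetilde{\mathsf K}(x,\cdot)}\varphi;$$

(iii) *$\operatorname{KL}\big(\widetilde{\mathsf K}(x,\cdot)\,\|\,\widetilde{\mathsf K}(x',\cdot)\big)\le\Lambda\|x-x'\|_{Q_2}^2$ for all $x,x'$.*

*Proof.* Take $\eta=1/(2S)$. Let $\widetilde K_s$ be $K_s$ conditioned on $\Theta_\eta$, and let $\widetilde{\mathsf K}(x,\cdot)=\bigotimes_s\widetilde K_s(V_sx,\cdot)$. By (5), $\mathsf K\ge(1-\eta)^S\widetilde{\mathsf K}\ge\frac12\widetilde{\mathsf K}$. This proves (i).

An everywhere finite Gaussian mixture with precisions at most $W$ may be differentiated under the integral sign any number of times. Indeed, its slopes have all exponential moments, because

$$e^{-q_\theta(t+v)}\le e^{-q_\theta(t)-\nabla q_\theta(t)^\top v}\le e^{W\|v\|^2/2}e^{-q_\theta(t+v)}.\tag{14}$$

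By (5) and (6), we can choose $\Lambda$ so that, under $\widetilde K_s(t,\cdot)$,

$$\mathbb Ew_\theta\le\Lambda\omega_s(t),\qquad\operatorname{Cov}\big(\nabla q_\theta(t)\big)\preceq\Lambda\omega_s(t)I.\tag{15}$$

For $v\in\mathbb R^n$, differentiation gives

$$v^\top\nabla u(x)=-\operatorname{Cov}_{\widetilde{\mathsf K}(x,\cdot)}\Big(\varphi,\sum_s\nabla q_{\theta_s}(V_sx)^\top V_sv\Big).$$

By independence and (15), the sum has variance at most $\Lambda v^\top Q_1(x)v$. Cauchy–Schwarz with $v=Q_1(x)^{-1}\nabla u(x)$ proves (ii).

Define $\tilde\psi_s$ by $e^{-\tilde\psi_s}=\int_{\Theta_\eta}e^{-q_\theta}d\nu_s$. Then

$$\nabla\tilde\psi_s=\mathbb E\nabla q_\theta,\qquad\nabla^2\tilde\psi_s=(\mathbb Ew_\theta)I-\operatorname{Cov}(\nabla q_\theta)\succeq-\Lambda\bar\omega_sI.$$

Expanding $q_\theta(t')$ around $t$, we obtain

$$\operatorname{KL}\big(\widetilde K_s(t,\cdot)\|\widetilde K_s(t',\cdot)\big)=\tfrac12(\mathbb Ew_\theta)\|t'-t\|^2-D_{\tilde\psi_s}(t',t)\le\Lambda\bar\omega_s\|t'-t\|^2.$$

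Summing over $s$ proves (iii). □

The truncation is used only in the analysis. The algorithm does not depend on it.

**Theorem IV.1.** *Under Assumptions II.1 and IV.1, Algorithm 1 satisfies*

$$\operatorname{gap}(\mathsf T):=\inf_f\frac{\langle f,(I-\mathsf T)f\rangle_\pi}{\operatorname{Var}_\pi f}\ \ge\ \frac{c\,\alpha}{\log(2S)}.\tag{16}$$

*Assumption IV.1 holds, in particular, if $J$ is $C^2$ and $\nabla^2J(x)\succeq\alpha Q_1(x)$ for every $x$.*

*Proof.* We use a covariance argument familiar from two-scale functional inequalities [14]. Let $\varphi$ be bounded and $u=\widetilde{\mathsf K}\varphi$. Assumption IV.1, Proposition IV.1(ii) and the law of total variance give

$$\alpha\operatorname{Var}_\pi u\le\Lambda\big(\operatorname{Var}_{\pi\widetilde{\mathsf K}}\varphi-\operatorname{Var}_\pi u\big).$$

For any probability measure $\mu$, it follows that

$$(\mu u-\pi u)^2\le\chi^2(\mu\|\pi)\operatorname{Var}_\pi u\le\frac\Lambda{\Lambda+\alpha}\,\chi^2(\mu\|\pi)\operatorname{Var}_{\pi\widetilde{\mathsf K}}\varphi.$$

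Optimizing over $\varphi$ shows that $\chi^2(\mu\widetilde{\mathsf K}\|\pi\widetilde{\mathsf K})\le\frac\Lambda{\Lambda+\alpha}\chi^2(\mu\|\pi)$. By Proposition IV.1(i), joint convexity of $\chi^2$, and data processing for $\mathsf K'$,

$$\chi^2(\mu\mathsf K\|\pi\mathsf K)\le\Big(1-\frac\alpha{2(\Lambda+\alpha)}\Big)\chi^2(\mu\|\pi).$$

Take $\mu=(1+f)\pi$ with $\pi f=0$ and $|f|\le1$. By (7), the left side equals $\langle f,\mathsf Tf\rangle_\pi$. Homogeneity and density give (16).

The last assertion follows from the Brascamp–Lieb inequality [16]: if $\nabla^2J\succ0$, then $\operatorname{Var}_\pi f\le\int\nabla f^\top(\nabla^2J)^{-1}\nabla f\,d\pi$. □

When $J$ is $C^2$ and $Q_1$ is continuous, the MM map $x\mapsto x-Q_1(x)^{-1}\nabla J(x)$ has Jacobian $I-Q_1^{-1}\nabla^2J$ at a minimizer. The Hessian condition above thus says that MM has local contraction factor at most $1-\alpha$, wherever a linear perturbation of $J$ places the minimizer.

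**Theorem IV.2.** *Under Assumptions II.1 and IV.2, every probability measure $\mu$ satisfies*

$$\operatorname{KL}(\mu\mathsf T\|\pi)\le\Big(1-\frac{c\,\alpha}{\log(2S)}\Big)\operatorname{KL}(\mu\|\pi).\tag{17}$$

*For any $x_0$, let $\mu_0=\mathcal N(x_0,Q_2^{-1})$ and $E_0=J(x_0)-\inf J+\frac n2\log(e/\alpha)$. Then $\operatorname{KL}(\mu_0\|\pi)\le E_0$. For $\varepsilon\in(0,\frac12]$, we have $\|\mu_0\mathsf T^N-\pi\|_{\rm TV}\le\varepsilon$ as soon as*

$$N\ge C\alpha^{-1}\log(2S)\log(E_0/\varepsilon^2).\tag{18}$$

*Proof.* For bounded measurable $f$ and $\tau>0$, let

$$f_\tau(x)=\inf_{x'}\Big\{f(x')+\frac1{2\tau}\|x-x'\|_{Q_2}^2\Big\}.$$

Bobkov, Gentil and Ledoux [15] proved that the log-Sobolev inequality implies

$$\|e^{f_\tau}\|_{L^p(\pi)}\le\|e^f\|_{L^1(\pi)},\qquad p=1+\alpha\tau.$$

Take $\tau=1/(2\Lambda)$ and $f=\log\widetilde{\mathsf K}e^\varphi$, with $\varphi$ bounded. The Donsker–Varadhan inequality and Proposition IV.1(iii) give $\widetilde{\mathsf K}\varphi(x)\le f(x')+\Lambda\|x-x'\|_{Q_2}^2$ for all $x'$. Hence $\widetilde{\mathsf K}\varphi\le f_\tau$. A second use of Donsker–Varadhan yields

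$$\mu\widetilde{\mathsf K}\varphi\le\frac1p\operatorname{KL}(\mu\|\pi)+\frac1p\log\pi(e^{pf_\tau})\le\frac1p\operatorname{KL}(\mu\|\pi)+\log\pi\widetilde{\mathsf K}(e^\varphi).$$

Taking the supremum over $\varphi$ gives $\operatorname{KL}(\mu\widetilde{\mathsf K}\|\pi\widetilde{\mathsf K})\le p^{-1}\operatorname{KL}(\mu\|\pi)$. Data processing and joint convexity now give

$$\operatorname{KL}(\mu\mathsf T\|\pi)\le\operatorname{KL}(\mu\mathsf K\|\pi\mathsf K)\le\frac{1+p^{-1}}2\operatorname{KL}(\mu\|\pi)\le\Big(1-\frac\alpha{6\Lambda}\Big)\operatorname{KL}(\mu\|\pi).$$

This is (17).

With $\mathrm h$ denoting differential entropy,

$$\operatorname{KL}(\mu_0\|\pi)=\mu_0(J)-\pi(J)+\mathrm h(\pi)-\mathrm h(\mu_0).$$

The majorant property gives $\mu_0(J)\le J(x_0)+n/2$. The log-Sobolev inequality implies the Poincaré inequality, so $\operatorname{Cov}(\pi)\preceq(\alpha Q_2)^{-1}$. Gaussians maximize entropy at given covariance, hence $\mathrm h(\pi)-\mathrm h(\mu_0)\le\frac n2\log(1/\alpha)$. This proves the bound by $E_0$, and Pinsker's inequality gives (18). □

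**Remark IV.1.** Student-t factors, and the potentials $(\delta+\|t\|^2)^\beta$ with $\delta>0$ and $0<\beta\le1$, may keep their classical scale mixtures. With $\omega=\phi'(u)/u$, these satisfy $\mathbb Ew_\theta=\omega$ and $\operatorname{Cov}(\nabla q_\theta)=\omega I-\nabla^2\psi\preceq2\omega I$. This is (15) without truncation. Theorem IV.1 therefore covers models that combine them with other potentials, without raising their MM curvature to $\max(\omega,m)$.

## V. Applications

### A. Convex half-quadratic posteriors

**Corollary V.1.** *Suppose that Assumption II.1 holds with $C^2$ potentials $\psi_s(t)=\phi_s(\|t-c_s\|)$ and $\omega_s=\phi_s'(u)/u$. Suppose also that $u\phi_s''(u)\ge\alpha\phi_s'(u)$ for all $s$ and $u>0$, with $\alpha\in(0,1]$. Then (16) holds, uniformly in $H$, $z$, $V_s$ and $c_s$.*

*Proof.* The eigenvalues of $\nabla^2\psi_s$ are among $\phi_s''(u)$ and $\phi_s'(u)/u$. Hence $\nabla^2J\succeq\alpha Q_1$. □

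For the exponential power potentials of [1, Section V-B] with $\frac12<\beta\le1$, this gives $\alpha=2\beta-1$ for every positive smoothing parameter. The condition also admits potentials that are not scale mixtures. It does not require a finite condition number in any constant metric.

### B. Gradient fields on arbitrary graphs

Consider a connected graph with $n$ vertices and edge set $\mathcal E$, a nonempty set $\mathcal B$ of vertices, and

$$J(x)=\sum_{\{i,j\}\in\mathcal E}\psi_{ij}(x_i-x_j)+\sum_{i\in\mathcal B}\psi_i(x_i),\qquad S=|\mathcal E|+|\mathcal B|.$$

This includes pairwise Markov random field posteriors and Ginzburg–Landau interface models. We use real arithmetic, with unit cost for elementary functions, standard scalar random variables, and evaluations of $\psi_s,\psi_s',\psi_s''$.

**Corollary V.2.** *Suppose that each $\psi_s'$ is Lipschitz, with $L_s/\kappa\le\psi_s''\le L_s$ a.e. for known $\kappa\ge1$ and known, arbitrary $L_s>0$. Given $x_0$ and $E_0$ as in Theorem IV.2 with $\alpha=1/\kappa$ (an upper bound on $E_0$ suffices), one can sample within total variation distance $\varepsilon$ of $\pi$ in expected time*

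$$\kappa\,S\cdot\operatorname{polylog}(\kappa SE_0/\varepsilon).$$

*Proof.* Take $\omega_s\equiv L_s$. The Bakry–Émery criterion [17] gives Assumption IV.2 with $\alpha=1/\kappa$. Choose $N$ by (18) for accuracy $\varepsilon/2$. By Lemma III.2, Step 1 costs $O(S)$ in expectation.

The matrix $Q_\theta$ is symmetric and diagonally dominant. With probability $1-\delta$ and in time $S\operatorname{polylog}(S/\delta)$, the solvers of [18], [19] apply a symmetric matrix $Z$, independent of the right-hand side, with

$$(1-\delta)Q_\theta^{-1}\preceq Z\preceq(1+\delta)Q_\theta^{-1}.$$

Following the perturbation method of [20], implement Step 3 as

$$x'=x+Z\Big(\sum_s\sqrt{w_{\theta_s}}\,V_s^\top\xi_s-G_\theta\Big),$$

with independent standard normal $\xi_s$. Let $\bar x_\theta=x-Q_\theta^{-1}G_\theta$. Given $x$, $\theta$ and $Z$, the vector $x'$ is Gaussian, with mean $\bar x_\theta+(I-ZQ_\theta)(x-\bar x_\theta)$ and covariance $ZQ_\theta Z$. By Pinsker's inequality, its total variation distance from the exact draw is

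$$O\big(\delta(\sqrt n+\|x-\bar x_\theta\|_{Q_\theta})\big).$$

Along the exact chain, the law of $(x,\theta)$ has relative entropy at most $E_0$ with respect to $\pi(dx)\mathsf K(x,d\theta)$. Under the latter law, $\|x-\bar x_\theta\|_{Q_\theta}^2$ is chi-squared with $n$ degrees of freedom. Donsker–Varadhan thus bounds its mean along the chain by $4E_0+2n$. The accumulated error, including solver failures, is $O(N\delta\sqrt{n+E_0})$. Choose $\delta$ to make it at most $\varepsilon/2$. □

The graph and the weights $L_s$ enter this bound only through $S$ and $\log E_0$. To our knowledge, no nearly linear bound was previously available for this class.

### C. Comparison with 3MH

Consider the denoising energy

$$J(x)=\tfrac12\|x\|^2+\sum_{i=1}^n\sqrt{1+x_i^2}.\tag{19}$$

Here $\nabla^2J\succeq I$ and $Q_1\preceq Q_2=2I$, so both theorems apply with $\alpha=1/2$. Algorithm 1 has gap at least $c/\log(2n)$. From $\mathcal N(0,I/2)$, it mixes in $O(\log(2n)\log(n/\varepsilon))$ iterations.

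The 3MH algorithm with stepsize $\gamma\in(0,\sqrt2]$ applies the Metropolis–Hastings test to the proposal

$$\mathcal N\big(x-\tfrac{\gamma^2}2Q_1(x)^{-1}\nabla J(x),\ \gamma^2Q_1(x)^{-1}\big).$$

**Proposition V.1.** *On (19), the spectral gap of 3MH is at most $C/n$, for every $\gamma\in(0,\sqrt2]$.*

*Proof.* See Appendix D. □

## VI. Conclusion

Under Assumption II.1, the majorants that make MM optimization possible also yield an exact sampler with one Gaussian draw per iteration. Relative to the Poincaré or log-Sobolev constant of the corresponding diffusion, it loses at most a factor $O(\log 2S)$.

Several limitations remain. The constants are large and depend on the block size $d$. We bounded the cost of the auxiliary draws only for constant majorant curvatures. For a multimodal posterior, $\alpha$ itself may be very small. Finally, the result in the position-dependent metric is a spectral gap, so it gives polylogarithmic mixing only from a warm start. Our cold-start bound uses the constant metric.

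## Appendix A: Proof of Lemma III.1

If $\omega\equiv L$, then $\nabla\psi$ is $L$-Lipschitz and $\sigma=\sqrt L$ works. In general, let $\Psi=\psi+\frac m2\|\cdot\|^2$, which is convex, and define

$$\rho(y)^2=m+\sup_{t\ne y}\frac{D_\Psi(t,y)-1}{\|t-y\|^2}.$$

This function is Borel, and $m\le\rho^2\le2\omega$ by (2). It is also positive: if $m=0$, then $D_\Psi(\cdot,y)$ is convex and nonconstant, hence unbounded. By definition,

$$0\le D_\Psi(t,y)\le1+\rho(y)^2\|t-y\|^2.$$

Put $v=\rho(y)\|t-y\|$. Apply the tangent inequality for the convex function $D_\Psi(\cdot,y)$ at $t$, with a step of length $(1+v)/\rho(y)$ along its gradient. This gives

$$\|\nabla\Psi(t)-\nabla\Psi(y)\|\le\rho(y)\frac{1+(1+2v)^2}{1+v}\le4\rho(y)(1+v).\tag{20}$$

Since $m\le\rho(y)^2$, the same bound holds for $\psi$ with $5$ in place of $4$.

For any $t'$, put $\ell=\|t'-t\|$. Convexity, and (20) applied at $t$ and $t'$, give

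$$D_\Psi(t',t)\le\ell\,\|\nabla\Psi(t')-\nabla\Psi(t)\|\le8\rho(y)(1+v)\ell+4\rho(y)^2\ell^2\le1+20\rho(y)^2(1+v)^2\ell^2.$$

Consequently,

$$\rho(t)\le5\rho(y)\big(1+\rho(y)\|t-y\|\big).\tag{21}$$

It remains to smooth $\rho$, by the usual regularization of a slowly varying scale. Let $\chi\ge0$ be smooth, supported in the unit ball, and equal to one on the ball of radius $1/2$. Set

$$\sigma(t)=\int\rho(y)^{d+1}\chi\big(\rho(y)(t-y)\big)\,dy.$$

If $\rho(y)\|t-y\|\le1$, then (21), used in both directions, gives $\rho(t)/10\le\rho(y)\le55\rho(t)$ and $\|t-y\|\le10/\rho(t)$. Hence $\|\nabla^j\sigma(t)\|\lesssim\rho(t)^{j+1}$ for $j=0,1,2$.

If $\rho(t)\|t-y\|\le1/20$, then (21) gives $\rho(y)\|t-y\|\le1/2$. Integrating over this ball shows that $\sigma(t)\gtrsim\rho(t)$. Thus $\sigma$ and $\rho$ are comparable, and (8) and (9) follow. □

## Appendix B: Proof of Theorem III.1

*Step 1: Proof of (10).* Fix $y$ and let $A(t)=\sigma(t)^{-2}+\|t-y\|^2$. By (8), $\|\nabla A\|\lesssim\sqrt A$ and $\|\nabla^2A\|\lesssim1$. Up to a constant, $\log a(t,y)=-11\log\sigma(t)-\frac{d+11}2\log A(t)$. Since $A\ge\sigma^{-2}$,

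$$\|\nabla_t\log a\|\lesssim\sigma(t),\qquad\|\nabla_t^2\log a\|\lesssim\sigma(t)^2.$$

In the coordinate $r$, inequality (9) then gives

$$\|\nabla_r\log a\|+\|\nabla_rD_\psi(t,y)\|\lesssim1+\|r\|,\qquad\|\nabla_r^2\log a\|\lesssim(1+\|r\|)^2.\tag{22}$$

Moreover, $\Delta_rD_\psi(t,y)\ge-dm/\sigma(y)^2\ge-C$ almost everywhere. This proves (10).

*Step 2: Exactness.* We omit the subscript $y$. Let

$$F_h(r)=\int M_h(r,r')g(r')\,dr'.$$

The gradient of $g$ is locally Lipschitz. By (10), (22) and the boundedness of $\nabla^2\psi$, the function $g$ and its first two derivatives are bounded by a polynomial times $e^{C_0\|r'\|+C_0\|r'\|^2/2}$. In $r'$, the kernel $M_h$ has precision at least $b>C_0$. We may therefore differentiate and integrate by parts:

$$-\partial_hF_h=\mathcal HF_h=\int M_h(\cdot,r')k(r')g(r')\,dr'\ge0.\tag{23}$$

By (12), $F_h\to g$ as $h\to0$ and $F_h\to0$ as $h\to\infty$, pointwise. Hence, with $F_0=g$,

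$$F_u(r)=\int_u^\infty\!\!\int M_h(r,r')k(r')g(r')\,dr'\,dh\qquad(u\ge0).\tag{24}$$

At $u=0$, multiply by $e^{-\psi(y)-\nabla\psi(y)^\top(t-y)}$. The left side becomes $a(t,y)e^{-\psi(t)}$, and integration over $y$ gives (4).

This computation also identifies $K(t,\cdot)$. The anchor $y$ has density $a(t,\cdot)$ and, given $y$, the pair $(h,r')$ has density

$$M_h(r,r')\,k(r')\,g(r')/g(r).\tag{25}$$

*Step 3: Moments of the anchor.* The variable $\zeta=\sigma(t)(y-t)$ has a fixed law with a finite tenth moment. By (9), $\sigma(y)\lesssim\sigma(t)(1+\|\zeta\|)$, and so $1+\|r\|\lesssim(1+\|\zeta\|)^2$. Define

$$B=(1+\|r\|)^4\Big(1+\frac{\omega(t)}{\sigma(y)^2}\Big).$$

Using $\sigma(t)^2\lesssim\omega(t)$, we obtain

$$\mathbb E(1+\|r\|)^2\lesssim1,\qquad\mathbb E[\sigma(y)^2B]\lesssim\omega(t).\tag{26}$$

*Step 4: Small values of $h$.* Fix $t$, $y$ and $u\in(0,1]$. Let $R$ have the Gaussian law appearing in (12) with $h=u$. By (24), (25), the inequality $1-v\le-\log v$ and Jensen's inequality,

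$$\mathbb P(h\le u\mid y)=1-\frac{F_u(r)}{g(r)}\le-\log Z_u(r)+\mathbb EU(R)-U(r).\tag{27}$$

From (12),

$$-\log Z_u(r)\lesssim u(1+\|r\|)^2,\quad\|\mathbb ER-r\|\lesssim u\|r\|,\quad\big(\mathbb E\|R-r\|^4\big)^{1/4}\lesssim\sqrt u\,(1+\|r\|).$$

We bound $U(R)-U(r)$ in two ways. First, by (10), it is at most $C_0(1+\|r\|+\|R-r\|)\|R-r\|$. Second, use the tangent majorant (2) at $t$ for $\psi$, and Taylor's formula with (22) for $\log a$. This gives the bound

$$\nabla U(r)^\top(R-r)+\Big(\frac{\omega(t)}{2\sigma(y)^2}+C(1+\|r\|+\|R-r\|)^2\Big)\|R-r\|^2.$$

Substituting each bound in (27) yields

$$\mathbb P(h\le u\mid y)\lesssim\min\big\{\sqrt u\,(1+\|r\|)^2,\ uB\big\}.\tag{28}$$

Set $\Theta_\eta=\{h>h_0\}$, with $h_0=c\eta^2$ and $c\le1$ small enough. The first bound in (28), together with (26), proves (5). The precision is bounded on $\Theta_\eta$ because $\sigma^2\lesssim\sup\omega$.

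*Step 5: Mean precision.* We have $b\coth(bh)\le b+1/h$ and $1/h=\int_h^\infty u^{-2}du$. The second bound in (28) therefore gives

$$\mathbb E\big[b\coth(bh)\mathbf 1_{h>h_0}\mid y\big]\le b+1+\int_{h_0}^1\frac{\mathbb P(h\le u\mid y)}{u^2}\,du\lesssim B\log\frac1\eta.\tag{29}$$

Multiplying by $\sigma(y)^2$ and using (26) bounds the first term in (6).

*Step 6: Mean squared slope.* The kernel satisfies

$$\Delta_rM_h=M_h\big(\|\nabla_r\log M_h\|^2-d\,b\coth(bh)\big).$$

Differentiate (24) twice in $r$ at $u=h_0$, which is justified by (14). We obtain

$$\mathbb E\big[\|\nabla_r\log M_h\|^2\mathbf 1_{h>h_0}\mid y\big]=\frac{\Delta F_{h_0}(r)}{g(r)}+d\,\mathbb E\big[b\coth(bh)\mathbf 1_{h>h_0}\mid y\big].$$

By (23), $\mathcal HF_{h_0}\ge0$ and $F_{h_0}\le g$. Hence $\Delta F_{h_0}\le b^2(1+\|r\|^2)g$. With (29), the right side above is $O(B\log(1/\eta))$. Finally,

$$\nabla q_\theta(t)-\nabla\psi(t)=\nabla\psi(y)-\nabla\psi(t)-\sigma(y)\nabla_r\log M_h,$$

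and $\|\nabla\psi(y)-\nabla\psi(t)\|^2\lesssim\sigma(y)^2B$ by (9). Averaging over $y$ with (26) completes the proof of (6). □

## Appendix C: Proof of Lemma III.2

Draw $y$ from $a(t,\cdot)$, then sample (25) by rejection. Propose $h$ from the exponential law of rate $b^2/2$. With $\tau=\tanh bh$, propose $r'=r/\cosh bh+\xi$, where $\xi\sim\mathcal N(0,2\tau I/b)$.

Put $X=\sqrt\tau\|r\|$ and $Y=\|\xi\|/\sqrt\tau$. Since $1-1/\cosh bh\le\tau\le1$, inequality (10) gives

$$U(r)-U(r')\le C_0(1+\|r\|+\|\xi\|)(\tau\|r\|+\|\xi\|)\le C_0(1+X+Y)(X+Y)\le C_0(1+3X^2+3Y^2).$$

When $\sigma^2=\omega\equiv L$, we also have $k(r')\lesssim1+\|r'\|^2$. The ratio of (25) to the proposal density is thus at most a constant times

$$(1+\|r'\|^2)\exp\big((3C_0-b/4)(X^2+Y^2)\big).$$

Since $b/4=3C_0+1$ and $\|r'\|\le\|r\|+Y$, the ratio is at most $C(1+\|r\|^2)$. By (26), the expected number of trials is bounded. □

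## Appendix D: Proof of Proposition V.1

Let $j(t)=t^2/2+\sqrt{1+t^2}$ and $q(t)=1+(1+t^2)^{-1/2}$, so that $j'(t)=tq(t)$. The proposal acts independently on each coordinate:

$$t'=(1-\gamma^2/2)t+\gamma q(t)^{-1/2}\xi,\qquad\xi\sim\mathcal N(0,1).$$

Let $\Gamma(t,t')$ be the joint density when $t$ has density proportional to $e^{-j}$. Set

$$A_\gamma=\iint\sqrt{\Gamma(t,t')\Gamma(t',t)}\,dt\,dt',\qquad R_\gamma=\log\frac{\Gamma(t',t)}{\Gamma(t,t')}.$$

At stationarity, the density of accepted moves is the minimum of $\prod_i\Gamma(x_i,x_i')$ and $\prod_i\Gamma(x_i',x_i)$. Bound this minimum by the geometric mean and use the test function $x\mapsto x_1$. This gives

$$\operatorname{gap}\le CA_\gamma^{\,n-1}\,\mathbb E_\Gamma(t'-t)^2\le C\gamma^2A_\gamma^{\,n-1}.\tag{30}$$

We claim that $1-A_\gamma\ge c\gamma^2$ on $(0,\sqrt2]$. Note that $1-A_\gamma=\frac12\mathbb E_\Gamma(1-e^{R_\gamma/2})^2$. For fixed $(t,\xi)$, a Taylor expansion gives

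$$R_\gamma=\gamma\,\frac{q'(t)}{2q(t)^{3/2}}(\xi-\xi^3)+O(\gamma^2).$$

By Fatou's lemma, $\liminf_{\gamma\to0}(1-A_\gamma)/\gamma^2>0$.

For fixed $\gamma>0$, the function $\log\Gamma(0,t)$ is an even quadratic polynomial. On the other hand, $\log\Gamma(t,0)=-c_2t^2-c_1|t|+O(1)$ with $c_1\ge1$. The continuous density $\Gamma$ is therefore not symmetric, and $A_\gamma<1$. Fatou's lemma also shows that $1-A_\gamma$ is lower semicontinuous in $\gamma$. The claim follows by compactness.

Thus (30) is at most $C\gamma^2e^{-c\gamma^2(n-1)}$, which is $O(1/n)$ uniformly in $\gamma$. □
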